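# Sum-Rate Limits of Pricing and Bargaining in Multi-User Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ users on orthogonal channels who buy power from one amplify-and-forward relay at a common unit price and bargain over its division. Each user's utility is its SNR minus its payment. Cao, Zhao and Jing proposed this scheme with the Kalai-Smorodinsky bargaining solution (KSBS) and observed nearly optimal sum-rates in simulations. We determine how far its worst-case sum-rate can be improved. The revenue-maximizing price guarantees exactly $1/(2N)$ of the optimum. The best price, chosen with full channel knowledge, guarantees $(c+o(1))\sqrt{\ln N/N}$ and no more, where $c=\min_{a>0}\sqrt{2a}/\ln(1+a)\approx1.757$. A polynomial loss at every price also occurs in a model with users placed uniformly in a disk. In contrast, under the Nash bargaining solution every network has a price that achieves $4/5$ of the optimal sum-rate. Finally, among the solutions that maximize the sum of a smooth concave function of the normalized gains, we characterize those for which pricing can secure a constant fraction. In the normalized $\alpha$-fair family, only the Nash solution qualifies.

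## I. Introduction

A relay that serves several users must divide a limited power budget among them. When the nodes are selfish, it is natural to do this through prices or negotiation. One then wants to know how much of the optimal sum-rate is lost.

Several such schemes exist for amplify-and-forward (AF) relays. In [2], users with rate-based utilities bid for relay power in share auctions. In [3], relay power is divided by an asymmetric Nash bargaining solution. The closest work to ours is that of Cao, Zhao and Jing [1], which combines pricing with bargaining. The relay announces a unit price, and users who value signal-to-noise ratio (SNR) divide the power by the Kalai-Smorodinsky bargaining solution (KSBS). The revenue-maximizing price is found analytically. In three-user simulations, the resulting sum-rate is within a few percent of the optimum.

The worst-case efficiency of bargaining has been studied as the price of fairness. It is shown in [4] that, for players with equal maximum utilities, the Nash bargaining solution (NBS) retains a fraction of order $1/\sqrt N$ of the optimal total utility. The KSBS retains order $1/N$. In [5], tight bounds are given for unequal maximum utilities, where both fractions fall to $1/N$. In [6], both solutions are applied to bargaining between a seller and its buyers over the choice of mechanism. Posted prices without bargaining are known to secure a constant fraction of the buyers' total value in many markets [7].

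These results do not determine the sum-rate of the scheme in [1], for two reasons. Users pay for SNR, while the network is judged by its logarithm. Also, the price changes the bargaining problem, so it can be used to steer the outcome.

In this paper, we find how much such steering can achieve in the model of [1].

- Pricing alone and KSBS bargaining alone each guarantee exactly $1/N$ of the optimal sum-rate. The revenue-maximizing price guarantees exactly $1/(2N)$ (Proposition 1).
- The KSBS at the best price guarantees $(c+o(1))\sqrt{\ln N/N}$, and the constant $c\approx1.757$ is sharp (Theorem 1).
- For users placed uniformly in a disk, with fourth-power path loss, a common destination, no direct links and unit relay power per user, the best price achieves an expected fraction $\Theta(N^{-1/4})$ (Theorem 2).
- The NBS at a suitable price guarantees $4/5$ for every $N$ (Theorem 3).
- A separable solution admits a constant guarantee exactly when its marginal weights are within constant factors of those of the NBS (Theorem 4).

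Two tools are borrowed. Setting the price to a fraction of the optimum, and splitting value into payment and surplus, is the posted-price argument used in [7]. Bounding a concave utility by its tangent is familiar from [8].

Section II recalls the bargaining solutions, and Section III sets up the model. Section IV proves the results. Section V discusses implementation and revenue, Section VI gives a numerical example, and Section VII concludes.

## II. Review of Bargaining Solutions

Suppose Player $i$ obtains utility $u_{i,0}$ without an agreement and at most $u_i^I$ with one. The player participates if $u_i^I>u_{i,0}$. Its *normalized gain* at utility $u_i$ is

$$\psi_i=\frac{u_i-u_{i,0}}{u_i^I-u_{i,0}}.$$

The KSBS [9] gives all participants the largest feasible common value $\psi_i=k$. The NBS [10] maximizes $\sum_i\ln\psi_i$ over the participants.

More generally, let $W$ be concave and continuously differentiable on $(0,1]$ with $W'>0$, and extend it to $0$ by its limit. The *separable solution* defined by $W$ maximizes $\sum_iW(\psi_i)$. The choice $W'(\psi)=\psi^{-\alpha}$, $\alpha\ge0$, applies $\alpha$-fairness [11] to the normalized gains. The NBS is the case $\alpha=1$.

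## III. Network and Game Models

### A. Network Model

As in [1], $N$ users transmit on orthogonal channels with unit noise power, helped by one AF relay with power budget $P$. User $i$ has transmit power $Q_i$. Its user-relay, relay-destination and direct channels are $f_i\ne0$, $g_i\ne0$ and $h_i$. Define

$$a_i=Q_i|f_i|^2,\qquad b_i=\frac{a_i|g_i|^2}{a_i+1},\qquad d_i=Q_i|h_i|^2.$$

With relay power $x$, User $i$ has SNR $d_i+v_i(x)$ and rate $r_i(x)$, where

$$v_i(x)=\frac{b_ix}{1+b_ix/a_i},\qquad r_i(x)=\ln\big(1+d_i+v_i(x)\big).$$

A common factor in the rates does not affect any ratio below. All values $a_i,b_i>0$ and $d_i\ge0$ can occur, so we may specify a network by them. In our examples, $d_i=0$ unless stated otherwise.

The sum-rate of an allocation is $R=\sum_ir_i(P_i)$. Its maximum subject to $\sum_iP_i\le P$ is $R^*$, attained at $(P_i^*)$.

### B. Game Model

At price $\lambda\ge0$, User $i$ has utility $d_i+w_i(x)$, where $w_i(x)=v_i(x)-\lambda x$ is its net gain. Its disagreement utility is $d_i$.

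Let $t_i=\sqrt{\lambda/b_i}$. The function $w_i$ is strictly concave, and the user participates if and only if $t_i<1$. In that case $w_i$ increases up to $D_i=(a_i/b_i)(1/t_i-1)$, with $D_i=\infty$ at $\lambda=0$. The ideal power, net gain and SNR gain are

$$P_i^I=\min\{P,D_i\},\qquad w_i^I=w_i(P_i^I),\qquad V_i=v_i(P_i^I)=\min\{v_i(P),\,a_i(1-t_i)\}.\tag{1}$$

For non-participants, these quantities and $D_i$ are zero.

Bargaining takes place over $0\le P_i\le P_i^I$ and $\sum_iP_i\le P$, with $\psi_i(x)=w_i(x)/w_i^I$. If $\sum_iP_i^I\le P$, every solution in Section II grants the ideal powers, and $k=1$. Otherwise every solution sells all the power. The relay revenue is therefore $u_R=\lambda\min\{P,\sum_iP_i^I\}$.

Let $b_{lb}$ be the price at which $\sum_iD_i=P$. For $\lambda\ge b_{lb}$, bargaining plays no role: each participant gains SNR $a_i(1-t_i)$ and pays $a_it_i(1-t_i)$. For $\lambda\le b_{lb}$, the revenue is $\lambda P$. Hence every revenue-maximizing price is at least $b_{lb}$ [1, Lemma 5].

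For a bargaining solution $S$, let $R^S(\lambda)$ be the sum-rate at price $\lambda$. We write $S=K$ for the KSBS. The *efficiency* of $S$ is

$$\eta_N^S=\inf_{N\text{-user networks}}\ \sup_{\lambda\ge0}\ \frac{R^S(\lambda)}{R^*}.$$

The price may depend on the whole network, so an upper bound on $\eta_N^S$ applies to every rule for choosing it.

## IV. Sum-Rate Limits and Guarantees

We first treat the KSBS and then change the bargaining solution. The following lemma relates normalized gain to SNR and to power.

**Lemma 1.** For a participant and $0\le x\le P_i^I$,

$$\tfrac12\psi_i(x)V_i\le v_i(x)\le\psi_i(x)V_i,\qquad w_i^I\ge(1-t_i)V_i,\qquad x\le\psi_i(x)P.$$

*Proof.* On $(0,P_i^I]$, the ratio $w_i(x)/v_i(x)=1-t_i^2(1+b_ix/a_i)$ is non-increasing and lies in $[1-t_i,1-t_i^2]$. The endpoints of this interval differ by a factor of at most two. Comparing the ratio at $x$ and at $P_i^I$ gives the first two claims. Concavity gives $\psi_i(x)\ge x/P_i^I\ge x/P$. ∎

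### A. Pricing Alone and Bargaining Alone

**Proposition 1.** Over $N$-user networks, the infimum of $R^K(\lambda)/R^*$ is

(a) $1/N$ if $\lambda$ is the best price in $[b_{lb},\infty)$;

(b) $1/N$ if $\lambda=0$;

(c) $1/(2N)$ if $\lambda$ maximizes the revenue.

*Proof.* Suppose an allocation satisfies $\sum_iv_i(P_i)\ge\theta v_j(P)$ for all $j$, where $0<\theta\le1$. Then $R\ge\ln(1+d_j+\theta v_j(P))\ge\theta r_j(P)$. Summing over $j$ gives

$$R\ge\theta R^*/N.\tag{2}$$

(a) At $\lambda=b_{lb}$, the allocation maximizes $\sum_iv_i(P_i)$, so (2) holds with $\theta=1$.

For tightness, take $P=1$, $a_1=b_1=4B$, and $a_i=b_i=B$ for $i\ge2$. Then $b_{lb}=B$, so only User 1 buys and $R\le\ln(1+2B)$. Even allocation shows that $R^*\ge N\ln(1+B/(N+1))$. Let $B\to\infty$.

(b) Lemma 1 gives $P=\sum_iP_i\le NkP$. Hence $v_i(P_i)=kv_i(P)\ge v_i(P)/N$, and $r_i(P_i)\ge r_i(P)/N$ for every $i$.

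For tightness, take $P=1$, $(a_1,b_1)=(1,\epsilon)$, and $(a_i,b_i)=(\epsilon,\epsilon^2)$ for $i\ge2$. The functions $\psi_i$ coincide, so $P_i=1/N$. Thus $R\le\epsilon/N+\epsilon^2$, while $R^*\ge\ln(1+\epsilon/(1+\epsilon))$. Let $\epsilon\to0$.

(c) Let $\lambda^*$ attain the maximum revenue $u_R^*$. By (a), we may assume $\lambda^*>b_{lb}$. In this paragraph, sums run over the participants at $\lambda^*$. For $s$ near $1$, the revenue at price $s^2\lambda^*$ is at least $\sum_ia_ist_i(1-st_i)$, with equality at $s=1$. Optimality therefore gives $\sum_ia_it_i(1-2t_i)=0$, and

$$\sum_iV_i-2u_R^*=\sum_ia_i(1-t_i)(1-2t_i)=\sum_ia_i(1-2t_i)^2\ge0.$$

For any User $j$, consider the price at which $1-t_j=v_j(P)/(2a_j)<1/2$. There $\lambda P_j^I=a_jt_j(1-t_j)\ge v_j(P)/4$, so $u_R^*\ge v_j(P)/4$. Hence (2) holds with $\theta=1/2$.

For tightness, let $0<\epsilon<1$ and $L=10N/\epsilon$. Take

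$$P=1,\qquad a_1=\epsilon(1+\epsilon),\qquad a_i=\epsilon\ \ (i\ge2),\qquad b_i=\epsilon L^{2(N+1-i)}.$$

Suppose a user other than User 1 participates. The participant of largest index pays at most $\epsilon/4$. Every other participant has $t_i<1/L$ and pays at most $2\epsilon/L$. The revenue is then at most $\epsilon/4+\epsilon^2/5<a_1/4$.

The optimal price is thus $b_1/4$, which earns $a_1/4$ and gives $R=\ln(1+a_1/2)$. Even allocation gives $R^*\ge N\ln(1+\epsilon/(1+N/L^2))$. Let $\epsilon\to0$. ∎

Parts (a) and (c), and the example in (b), apply to every solution in Section II. A guarantee better than $1/N$ must therefore use prices in $(0,b_{lb})$, where pricing and bargaining act together.

### B. KSBS with the Best Price

We begin with a network on which all prices perform poorly. Let the users share a destination, with $|g_i|=1$ and no direct links. Then

$$v_i(x)=\frac{a_ix}{x+a_i+1}\le x,\qquad b_i=\frac{a_i}{a_i+1}.\tag{3}$$

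**Lemma 2.** In the network (3), let $m\ge1$ near users have $a_i=A$, and let $N-m$ far users have $a_i=a$. Suppose $\delta=(a+1)(P+1)/(A+P+1)<1$. Then, for every $\lambda\ge0$,

$$R^K(\lambda)\le m\ln\Big(1+\frac Pm\Big)+(N-m)\ln\Big(1+\frac{a}{(1-\delta)m}\Big).\tag{4}$$

*Proof.* By (3) and concavity of the logarithm, the first term bounds the total rate of the near users. If $\lambda\ge a/(a+1)$, the far users buy nothing. Otherwise $1-\lambda>1/(a+1)$, and each near user has

$$w_i^I\ge w_i(P)=\Big(1-\lambda-\frac{\delta}{a+1}\Big)P\ge(1-\delta)(1-\lambda)P>0.$$

Some near user has $P_i\le P/m$, and so $w_i(P_i)\le(1-\lambda)P/m$. Hence $k\le1/((1-\delta)m)$. By Lemma 1, each far user has SNR at most $ka$. ∎

Each near user could make good use of the entire budget, so each reaches only about $1/m$ of its ideal gain. The KSBS holds the far users to the same fraction, although they need little power. A price high enough to restrain the near users excludes the far users first.

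The next lemma shows that no network is asymptotically worse. Define

$$c=\min_{a>0}\frac{\sqrt{2a}}{\ln(1+a)}\approx1.757.\tag{5}$$

**Lemma 3.** At the price $\lambda=R^*/(P\ln N)$,

$$R^K(\lambda)\ge(c-o(1))\sqrt{\ln N/N}\;R^*,$$

where $o(1)$ tends to zero as $N\to\infty$, uniformly over networks.

*Proof.* Write $R=R^K(\lambda)$, $\epsilon=1/\ln N$ and $\rho=2\sqrt{\ln N/N}$, and let $N$ be large. Since $c<2$, we may assume $R\le\rho R^*$.

Put $z_i=\ln(1+d_i+w_i^I)$. From $v_i(P_i^*)\le w_i^I+\lambda P_i^*$ we get $r_i(P_i^*)\le z_i+\lambda P_i^*$. Therefore

$$\sum_iz_i\ge(1-\epsilon)R^*.\tag{6}$$

Let $F(z)=\ln(1-k+ke^z)$. This function is convex, with $F(0)=0$, $F(z)\ge kz$ and $F(z)\ge z+\ln k$. Every user has $v_i(P_i)=kw_i^I+\lambda P_i$, so

$$r_i(P_i)\ge\ln\big(e^{F(z_i)}+\lambda P_i\big).\tag{7}$$

In particular, $R\ge\sum_iF(z_i)\ge k(1-\epsilon)R^*$. Thus $k<1$, and all the power is sold.

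Set $\theta_i=P_i/(kP)$ and $\ell=\ln(1+k\lambda P)$. By Lemma 1, $\theta_i\in[0,1]$, so $1/k=\sum_i\theta_i\le N$. The right side of (7) is concave in $\theta_i$. Comparing with $\theta_i=0$ and $\theta_i=1$ shows that it is at least $(1-\theta_i)F(z_i)+\theta_i\ell$. Now use $(1-\theta_i)F(z_i)\ge F((1-\theta_i)z_i)$ and Jensen's inequality to obtain

$$R\ge\frac\ell k+NF(\bar z),\qquad\text{where }\ \bar z=\frac1N\sum_i(1-\theta_i)z_i.\tag{8}$$

We estimate $\ell$, $\bar z$ and $F(\bar z)$ in turn. First, $\ln(1+y)\ge y/(1+y)$ gives $\rho R^*\ge\ell/k\ge\epsilon R^*e^{-\ell}$. Hence

$$\ell\ge\ln(\epsilon/\rho)=\big(\tfrac12-o(1)\big)\ln N.\tag{9}$$

Second, $z_i\le F(z_i)+\ln N$. By (8) and (9),

$$\sum_i\theta_iz_i\le R+\frac{\ln N}{k}\le R+\frac{3\ell}k\le4R.$$

Together with (6), this yields

$$N\bar z\ge(1-\epsilon-4\rho)R^*.\tag{10}$$

Third, (8) and (10) give $F(\bar z)\le\rho R^*/N\le2\rho\bar z\le2\rho(F(\bar z)+\ln N)$. Thus $F(\bar z)=o(1)$, and so

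$$F(\bar z)=(1-o(1))\big(e^{F(\bar z)}-1\big)=(1-o(1))\,k(e^{\bar z}-1).$$

Apply the arithmetic-geometric mean inequality to (8). The factor $k$ cancels, and (9) and (5) give

$$R\ge(1-o(1))\sqrt{2(e^{\bar z}-1)N\ln N}\ge(c-o(1))\,\bar z\sqrt{N\ln N}.$$

Substituting (10) completes the proof. ∎

The two lemmas match, including the constant.

**Theorem 1.** As $N\to\infty$,

$$\eta_N^K=(c+o(1))\sqrt{\frac{\ln N}{N}}.$$

The upper bound holds already for networks with one destination, no direct links and two types of users.

*Proof.* Lemma 3 is the lower bound. For the upper bound, let $a$ attain (5), and apply Lemma 2 with

$$P=N\ln N,\qquad A=N^2,\qquad m=\big\lceil\sqrt{2aN/\ln N}\,\big\rceil.$$

Then $\delta\to0$, and each term of (4) is $(1+o(1))\sqrt{aN\ln N/2}$. Even allocation gives each far user SNR $a-o(1)$, so $R^*\ge(1-o(1))N\ln(1+a)$. Dividing gives the claim. ∎

### C. KSBS with Randomly Placed Users

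The near-far pattern of Lemma 2 also arises from ordinary path loss. Place the users independently and uniformly in the unit disk centered at the relay. Let $a_i$ be the distance from User $i$ to the relay raised to the power $-\gamma$. Use the network (3) with $P=N$.

**Theorem 2.** Fix $\gamma>2$ and let $\beta=2/\gamma$. In this random network,

$$\mathbf E\Big[\sup_{\lambda\ge0}\frac{R^K(\lambda)}{R^*}\Big]=\Theta\big(N^{-\beta(1-\beta)}\big).$$

*Proof.* We have $a_i\ge1$ and $\Pr(a_i\ge s)=s^{-\beta}$ for $s\ge1$. From $v_i(1)\ge1/3$ and $v_i(x)\le x$, we get $N\ln(4/3)\le R^*\le N\ln2$. Also,

$$\tfrac13\min\{a_i,N\}\le v_i(P)\le\min\{a_i,N\}.\tag{11}$$

Call User $i$ near if $a_i\ge N$, and far otherwise. The number $m$ of near users has mean $\bar m=N^{1-\beta}$.

For the upper bound, assume $m\ge\bar m/2$. By the Chernoff bound, this fails with probability at most $e^{-\bar m/8}$, which is negligible. Fix any price and any participating far User $j$. Every near User $i$ has $t_i\le t_j$, so $V_i\ge N(1-t_j)/3$ by (1) and (11). Lemma 1 and (3) give

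$$N\ge\sum_{i\text{ near}}v_i(P_i)\ge kmN(1-t_j)/6.$$

Therefore $v_j(P_j)\le ka_j(1-t_j)\le12a_j/\bar m$. It follows that, for all prices simultaneously,

$$R^K(\lambda)\le m\ln(1+N)+\sum_{j=1}^N\ln(1+12a_j/\bar m).\tag{12}$$

For any $\tau>0$,

$$\mathbf E\ln(1+\tau a_j)=\int_0^\infty\frac{\Pr(\tau a_j>u)}{1+u}\,du\le\tau^\beta\int_0^\infty\frac{u^{-\beta}}{1+u}\,du=O(\tau^\beta).$$

So the right side of (12) has mean $O(\bar m\ln N+N\bar m^{-\beta})=O(N^{1-\beta(1-\beta)})$.

For the lower bound, take $\lambda=0$, so that $v_i(P_i)=kV_i$ with $V_i=v_i(P)$. If $k\le1/2$, inverting (3) gives $P_i=(a_i+1)kV_i/(a_i-kV_i)\le4kV_i$. Hence

$$k\ge\min\Big\{\frac12,\ \frac{N}{4\sum_iV_i}\Big\}.$$

By (11), $\mathbf EV_i\le\int_0^Ns^{-\beta}ds=\bar m/(1-\beta)$. Markov's inequality then gives $k\ge(1-\beta)/(8\bar m)$ with probability at least $1/2$. By the Chernoff bound, at least $N\bar m^{-\beta}/2$ users have $a_i\ge\bar m$, with probability $1-o(1)$. When both events occur, each of these users has SNR at least $(1-\beta)/24$ by (11). Thus $\mathbf ER^K(0)=\Omega(N^{1-\beta(1-\beta)})$. ∎

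The decay is fastest at $\gamma=4$, where the fraction is $\Theta(N^{-1/4})$. On the same networks, even allocation always achieves at least $\ln(4/3)/\ln2>0.41$ of the optimum.

### D. NBS with a Suitable Price

We now keep the utilities and the uniform price, and replace the KSBS with the NBS. The NBS equalizes $w_i'/w_i$ across the participants. We choose the price so that this common value is $8\lambda/3$. The marginal rate lost by moving power away from a user can then be compared with the price.

**Lemma 4.** Every network has a price $\lambda^\circ>0$, independent of the direct links, at which the NBS sells all the power and each participant satisfies

$$w_i'(P_i)=\tfrac83\lambda^\circ w_i(P_i),\qquad\lambda^\circ P_i\le\tfrac38.\tag{13}$$

*Proof.* For $0<\lambda<b_i$, the function $w_i'-\frac83\lambda w_i$ decreases strictly on $[0,D_i]$ from a positive to a negative value. Let $x_i(\lambda)$ be its root there, and put $x_i(\lambda)=0$ for $\lambda\ge b_i$.

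The root is continuous in $\lambda$, including at $b_i$, where $D_i\to0$. It tends to infinity as $\lambda\to0$, because the function tends to $v_i'(x)>0$ at each fixed $x$. Hence $\sum_ix_i(\lambda^\circ)=P$ for some $\lambda^\circ$.

The allocation $P_i=x_i(\lambda^\circ)$ is feasible and uses the whole budget. It gives the concave functions $\ln w_i$ a common positive derivative, so it is the NBS. Concavity gives $P_iw_i'(P_i)\le w_i(P_i)$, which is the second claim in (13). ∎

The comparison with the optimum rests on one inequality.

**Lemma 5.** Let $d,w\ge0$ and $0\le p\le3/8$. Put $T=1+d+w+p$ and $\sigma=(1+8w/3)/T$. Then, for every $u\ge-p$,

$$\ln(1+\sigma u)-u\le\tfrac14\ln T.\tag{14}$$

*Proof.* The logarithm is defined because $\sigma<8/3$.

First let $u\ge0$. Since $w\le T-1$, we have $\sigma\le s$, where $s=8/3-5/(3T)\in[1,8/3)$. Maximizing over $u$ bounds the left side of (14) by $\ln s-1+1/s$. As $T=5/(8-3s)$, it suffices to show that

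$$G(s)=\tfrac14\ln\frac5{8-3s}-\ln s+1-\frac1s\ge0.$$

Differentiation gives

$$G'(s)=\frac{(3s-4)(5s-8)}{4s^2(8-3s)}.$$

So the minimum on $[1,8/3)$ is at $s=1$ or $s=8/5$. We have $G(1)=0$ and $G(8/5)=\frac12\ln\frac54-\ln\frac85+\frac38>0.016$.

Now let $u=-q$ with $0<q\le p$, and put $X=T-q\ge1$. Since $\sigma\ge1/T$, the left side of (14) is at most $\ln(X/T)+q$. It suffices to show that

$$H(q,X)=\tfrac54\ln(X+q)-\ln X-q\ge0\qquad(0\le q\le\tfrac38,\ X\ge1).$$

As $H$ is concave in $q$, we check the endpoints. Clearly $H(0,X)\ge0$. The derivative $\partial H/\partial X$ has the sign of $X-4q$, so

$$H(\tfrac38,X)\ge H(\tfrac38,\tfrac32)=\tfrac54\ln\tfrac{15}8-\ln\tfrac32-\tfrac38>0.005.\qquad∎$$

**Theorem 3.** For every $N$ and every network, the NBS at the price $\lambda^\circ$ has sum-rate at least $\frac45R^*$.

*Proof.* Fix User $i$. Apply Lemma 5 with

$$d=d_i,\qquad w=w_i(P_i),\qquad p=\lambda^\circ P_i,\qquad u=\lambda^\circ(P_i^*-P_i).$$

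Then $\ln T=r_i(P_i)$. A participant has $v_i'(P_i)=\lambda^\circ(1+8w/3)$ by (13). A non-participant has $w=p=0$, $u\ge0$ and $v_i'(0)\le\lambda^\circ$. In both cases, the tangent to $v_i$ at $P_i$ gives $1+d_i+v_i(P_i^*)\le T(1+\sigma u)$. By (14),

$$r_i(P_i^*)\le\tfrac54r_i(P_i)+\lambda^\circ(P_i^*-P_i).$$

Sum over $i$, and use $\sum_iP_i^*\le P=\sum_iP_i$. ∎

### E. Solutions That Admit a Constant Guarantee

Theorems 1 and 3 raise the question of which other solutions can be steered as well as the NBS. For the separable solution defined by $W$, let $\omega(\psi)=\psi W'(\psi)$. The NBS has $\omega\equiv1$.

**Theorem 4.** A separable solution satisfies $\inf_N\eta_N^W>0$ if and only if there are constants $0<c_1\le c_2<\infty$ with $c_1\le\omega\le c_2$ on $(0,1]$. In particular, a normalized $\alpha$-fair solution has this property if and only if $\alpha=1$.

*Proof.* For a participant, let $M_i=W'(\psi_i(P_i))\psi_i'(P_i)$, taken as a limit if $P_i=0$. The optimality conditions provide a multiplier $\mu\ge0$, which is zero unless all the power is sold, such that

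$$M_i\ge\mu\ \text{ if }P_i>0,\qquad M_i\le\mu\ \text{ if }P_i<P.\tag{15}$$

The second condition includes the case $P_i=P_i^I<P$, where $M_i=0$.

*Sufficiency.* Set $\lambda=R^*/(2P)$ and $C=c_2/c_1$. Since $W(0)=-\infty$, every participant has $P_i>0$, and $M_i=\omega(\psi_i)w_i'/w_i$.

If $\mu>c_1\lambda$, all the power is sold, and each participant has $c_1\lambda<M_i\le c_2/P_i$. Thus $\lambda P_i\le C$, and

$$R\ge\sum_i\ln(1+\lambda P_i)\ge\frac{\lambda P}{1+C}=\frac{R^*}{2(1+C)}.$$

If $\mu\le c_1\lambda$, each user with $P_i<P$ has $v_i'(P_i)\le\lambda(1+w_i(P_i))$, and so $r_i'(P_i)\le\lambda$. Hence $r_i(P_i^*)\le r_i(P_i)+\lambda P_i^*$, which also holds when $P_i=P$. Summing gives $R\ge R^*/2$.

*Necessity.* We construct networks with $P=1$ and two types of users. There are $n$ users of type II, each with $b_j\le n$ and $v_j(1/n)\ge1/2$. Thus $R^*\ge n\ln(3/2)$, and these users buy nothing unless $\lambda<n$. In each case we show that $R=o(n)$, uniformly in the price.

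*Case 1: $\sup\omega=\infty$.* With $m=\lceil1/\psi\rceil$, monotonicity of $W'$ gives $\omega(\psi)\le2\omega(1/m)$. So $E=\omega(1/m)\to\infty$ along some sequence of integers $m$. Let $n=\lceil m\sqrt E\rceil$. Take $2m$ users of type I with $(a,b)=(16n,4n)$, and $n$ users of type II with $(a,b)=(1,n)$. The total rate of type I is at most $2m\ln(1+2n/m)=o(n)$.

Let $\lambda<n$. On $[0,1]$, a type I user has $2.56n\le v_i'\le4n$. So $w_i'$ is positive and varies by a factor of at most two, which gives $1/2\le\psi_i'\le2$. One such user has $P_i\le1/(2m)$, and thus $\psi_i\le1/m$. By (15), $\mu\ge W'(1/m)/2=mE/2$.

Consider a type II user with SNR $y>0$. Since $V_j\le1$, Lemma 1 gives $y\le\min\{\psi_j,V_j\}$. It also gives $\psi_j'\le n(1-t_j^2)/w_j^I\le2n/V_j$. By (15),

$$W'(y)\ge W'(\psi_j)\ge\frac{\mu V_j}{2n}\ge\frac{\sqrt E}8\,y.$$

As $E\to\infty$, this forces $y\to0$ uniformly in $\lambda$. Hence $R=o(n)$.

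*Case 2: $\inf\omega=0$.* Take a sequence of values $\psi_0$ with $\omega(\psi_0)\to0$, and put

$$m=\big\lceil33W'(\psi_0)/W'(1)\big\rceil,\qquad n=\big\lceil\sqrt{m/\psi_0}\,\big\rceil.$$

Then $m\psi_0\to0$, so $m/n\to0$ and $n\psi_0\to0$. Take $m$ users of type I with $(a,b)=(16n/m,4n)$. For $j=1,\dots,n$, take a type II user with $a_j=8n^2$ and $b_j=n-(j-1)/2$. These users satisfy $b_j-1/4\le v_j'\le b_j$ on $[0,1]$.

Let $\lambda<n$. Some type I user has $P_i\le1/m$. It has $w_i'(P_i)\ge2.56n-\lambda\ge n$ and $w_i^I\le16n/m$. By (15), $\mu\ge mW'(1)/16>2W'(\psi_0)$.

All but at most one of the participating type II users have $b_j-\lambda\ge1/2$, and hence $\psi_j'\le2$. If such a user had $P_j>\psi_0$, Lemma 1 would give $\psi_j>\psi_0$. Then $M_j\le2W'(\psi_0)<\mu$, contradicting (15). So each of these users has rate at most $n\psi_0$. At every price, therefore,

$$R\le m\ln(1+4n/m)+n^2\psi_0+\ln(1+n)=o(n).$$

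Finally, the $\alpha$-fair solution has $\omega(\psi)=\psi^{1-\alpha}$, which meets the condition only for $\alpha=1$. ∎

## V. Discussion

We first consider implementation. The price in Theorem 3 needs the same channel knowledge as the scheme in [1], and no knowledge of the direct links. Each $x_i(\lambda)$ in Lemma 4 is a root of a cubic equation. The relay can find $\lambda^\circ$ by bisection on $\sum_ix_i(\lambda)-P$ over $(0,\max_ib_i)$.

The improved guarantees concern a relay whose price is set to serve the network, for example by an operator. They cannot be combined with any fixed share of the maximum revenue. To see this, take $L\ge1$ and change User 1 in the example of Proposition 1(a) to $a_1=b_1=4LB$. The price $LB$ earns $LB$, while every price below $B$ earns less than $B$. A price that keeps a share $1/L$ of the maximum revenue therefore serves only User 1. As $B\to\infty$, its sum-rate is at most $(1/N+o(1))R^*$ under every bargaining solution.

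We do not claim that $4/5$ is the exact constant for the NBS, but it cannot be replaced by a number above $0.946$. Take two users with $P=1$, $b_1=b_2=4$, $a_1=a_2\to\infty$, $d_1=0$ and $d_2=4$. Their net gains coincide, so every solution in Section II gives them equal power at every price. Thus $R\le\ln21$, while serving only User 1 gives a sum-rate tending to $\ln25$. The exact constant lies between $4/5$ and $\ln21/\ln25<0.946$.

## VI. Numerical Example

Lemma 2 and Theorem 3 hold for finite $N$ and can be evaluated directly. Consider the network (3) with $P=2\times10^4$, $30$ near users with $A=10^7$, and $970$ far users with $a=4$. Then $\delta<0.01$, and we obtain the following bounds.

| Scheme | Sum-rate (nats) | Obtained from |
|---|---|---|
| KSBS, any price | below $318$ | Lemma 2 |
| NBS at $\lambda^\circ$ | above $1186$ | Theorem 3 |
| Sum-rate-optimal | above $1483$ | even allocation |

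On this network, the KSBS reaches less than $22\%$ of the optimal sum-rate at every price.

## VII. Conclusion

We have determined how much sum-rate the pricing and bargaining scheme of [1] can guarantee. Changing the price raises the worst-case fraction from $1/(2N)$ to $(c+o(1))\sqrt{\ln N/N}$, and no uniform price does better under the KSBS. Changing to the NBS as well raises it to at least $4/5$ for every $N$. Among separable solutions, a constant guarantee is possible exactly when the marginal weights are comparable to those of the NBS.
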